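# Coherent Facets, Injectivity on Vertex Stars and Small Triangulations of the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the convex geometry of frames to the problem of triangulating the $n$-dimensional torus with few vertices. The triangulation of Kühnel and Lassmann has $2^{n+1}-1$ vertices, and this number has been conjectured to be minimal. We disprove the conjecture by an exponential factor: for every $n\ge 10^{23}$ there is a combinatorial triangulation with at most $2^{(1-\delta)n}$ vertices, where $\delta=10^{-11}$. The main tool is a bias vector for a frame of words under which any two words on a common facet agree in some position. It yields a periodic triangulation of $\mathbb R^n$ in which every edge can be reconstructed from the residue classes of its endpoints.

## 1. Introduction

A triangulation of a manifold is a simplicial complex homeomorphic to it. Finding the least possible number of vertices is a classical problem of combinatorial topology, and the torus $\mathbb T^n=(S^1)^n$ is one of its basic test cases. For $n=2$ the answer is $7$. Kühnel and Lassmann (1988) extended the seven-vertex torus to a triangulation of $\mathbb T^n$ with $2^{n+1}-1$ vertices in every dimension. The following conjecture is recorded in the survey of Lutz (2005). It was taken up recently by Lee, Lim and Nevo (2026), whose paper is devoted to $n=3$.

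> **Conjecture.** Every triangulation of $\mathbb T^n$ has at least $2^{n+1}-1$ vertices.

The cup-length bound of Arnoux and Marin (1991) gives only $\binom{n+2}{2}$ vertices. Still, to our knowledge, no triangulation smaller than that of Kühnel and Lassmann has been found in any dimension.

Real projective space is better understood. Adiprasito, Avvakumov and Karasev (2022) triangulated it with $\exp(O(\sqrt n\log n))$ vertices, and Frick, Hosseini, Myzelev, Narnapatti and Vasileuski (2026) proved that $\exp(\Omega(\sqrt n))$ are needed. The construction uses a polytope whose adjacent vertices have intersecting supports, which makes the antipodal quotient simplicial. This is the closest precedent for our strategy, but it concerns a group of order two acting on a sphere and does not produce tori.

We show that the conjecture is false. For all $n\ge10^{23}$, the torus $\mathbb T^n$ has a triangulation with at most
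$$
2^{(1-10^{-11})\,n}
$$
vertices. The triangulation is combinatorial, meaning that all vertex links are PL spheres, and it consists of straight simplices in a flat torus.

We take the notion of facet correlation from the work of Haider, Ehler and Balazs (2023) on the injectivity of ReLU-layers. They group the elements of a frame by the facets of its convex hull and examine the smallest correlation within a facet. This identifies coordinates that are guaranteed to be active, and the input is reconstructed locally from those coordinates. Whether a quotient of a triangulation is simplicial is also a question of injectivity, and our answer has a similar form. The main ingredient is a bias that forces all facet correlations of a certain frame to be positive. It provides every edge with one active block of coordinates, from which the whole edge can be decoded.

Section 2 links frames to subdivisions and states the injectivity criterion. The bias is constructed in Section 3. Section 4 builds the triangulation and gives the reconstruction procedure, and Section 5 counts the vertices. All proofs are collected in the appendix.

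## 2. Mathematical Context

### 2.1. Frames, Biases and Facets

Let $X=(x_i)_{i\in I}$ be a finite collection of vectors in a Euclidean space, regarded as a frame for its span. Let $\alpha\in\mathbb R^I$ be a bias vector with positive entries. As in Haider et al. (2023), the associated ReLU-layer and the *active set* of an input $w$ are
$$
C_\alpha w=\big(\max(0,\langle w,x_i\rangle-\alpha_i)\big)_{i\in I},
\qquad
I^\alpha_w=\{i\in I:\langle w,x_i\rangle\ge\alpha_i\}.
$$

Consider the convex hull of $0$ and the rescaled vectors $x_i/\alpha_i$. The condition $C_\alpha w=0$ says that $\langle w,\cdot\rangle\le1$ on this polytope. In that case $I_w^\alpha$ lists the frame elements on the face where equality holds. Every face that avoids the origin arises in this way.

**Definition 2.1 (Coherent bias).** The bias $\alpha$ is *coherent* for $X$ if
$$
C_\alpha w=0\ \text{ and }\ i,j\in I_w^\alpha
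\quad\Longrightarrow\quad
\langle x_i,x_j\rangle>0 .
$$

For a unit-norm frame with the origin in the interior of its convex hull, the bias $\alpha\equiv1$ is coherent exactly when the minimal facet correlations $\alpha_i^X$ of Haider et al. are all positive. They compute these correlations for a given polytope. We shall use the bias to reshape the polytope until they become positive.

### 2.2. Regular Subdivisions

The affine version of this picture is classical. Let $P$ be a polytope and $h$ a real function on its vertices. Let $g$ range over the affine functions with $g\le h$ on the vertices. Then the sets
$$
\operatorname{conv}\{v\text{ a vertex of }P: g(v)=h(v)\}
$$
are the cells of the *regular subdivision* $\mathcal S(P,h)$. We use three standard facts, see De Loera, Rambau and Santos (2010, Chapters 2 and 5).

- **(S1)** $\mathcal S(P,h)$ is a polyhedral subdivision of $P$ with the same vertices as $P$. Its restriction to a face $F$ of $P$ is $\mathcal S(F,h|_F)$.
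- **(S2)** If $h'$ is sufficiently close to $h$, then $\mathcal S(P,h')$ refines $\mathcal S(P,h)$.
- **(S3)** For all $h$ outside a finite union of proper linear subspaces, $\mathcal S(P,h)$ is a triangulation.

### 2.3. Quotients and Injectivity on Stars

A periodic triangulation of $\mathbb R^n$ need not descend to a simplicial complex, because two different edges may acquire the same endpoints. The following well-known criterion excludes this.

**Lemma 2.2.** Let $\Lambda\subseteq\mathbb Z^n$ be a subgroup of finite index $N$. Let $\mathcal T$ be a locally finite, $\Lambda$-invariant geometric triangulation of $\mathbb R^n$ with vertex set $\mathbb Z^n$. Suppose that, for every vertex $u$, the projection $\mathbb Z^n\to\mathbb Z^n/\Lambda$ is injective on the set consisting of $u$ and its neighbors. Then $\mathcal T/\Lambda$ is a combinatorial triangulation of $\mathbb R^n/\Lambda\cong\mathbb T^n$ with $N$ vertices.

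Our building block is the Freudenthal–Kuhn triangulation $K_d$ of $\mathbb R^d$ (Freudenthal, 1942; Kuhn, 1960). Its maximal simplices are
$$
\operatorname{conv}\{y,\ y+e_{\tau(1)},\ \dots,\ y+e_{\tau(1)}+\dots+e_{\tau(d)}\},
$$
where $y\in\mathbb Z^d$ and $\tau$ is a permutation. Any two vertices of a simplex differ by
$$
\pm\mathbf 1_A\qquad\text{for some }A\subseteq\{1,\dots,d\}. \tag{1}
$$

Such a vector is determined by its parity vector, which gives $A$, and its coordinate sum, which gives the sign. Recording the sum modulo a number of order $d$ is cheap. Recording the parities costs a factor $2^d$, and this is where we shall save.

## 3. A Coherent Bias for the Word Frame

Fix $q\ge2$ and a finite set $L$ of positions. Let $I=\{0,\dots,q-1\}^L$ be the set of all words. For $a\in I$, let
$$
x_a\in\mathbb R^{L\times\{0,\dots,q-1\}}
$$
have the entry $1$ at $(l,a_l)$ for each $l\in L$, and the entry $0$ elsewhere. We call $X=(x_a)_{a\in I}$ the *word frame*. Its correlations count agreements:
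$$
\langle x_a,x_{a'}\rangle=\#\{l\in L:a_l=a'_l\}.
$$
Two words are called *disjoint* if they agree in no position.

A constant bias is not coherent, since a suitable constant input puts all words exactly at their threshold. To keep two disjoint words off a common face, we shall write their midpoint as an average of words with smaller bias.

**Example 1.** Take $q=2$ and three positions. Give the bias $\frac12$ to the words $000,011,101,110$, and the bias $1$ to the other four. In $\pm1$ notation and after normalization, the first four form the Tetrahedron frame considered by Haider et al. Two disjoint words have average bias $\frac34$. Their midpoint is also the average of the four tetrahedron words, which have bias $\frac12$. Hence this bias is coherent.

The example describes the familiar dissection of the cube into five tetrahedra, which uses no main diagonal. Regular subdivisions of cubes that keep distant vertices apart were also studied by Joswig, Klimm and Spitz (2023) in connection with auctions. For the torus we need five letters, and we use a hierarchy of bias values.

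**Levels.** From now on, let
$$
k=2^q-1,\qquad L=\mathbb F_2^k\setminus\{0\},\qquad m=|L|=2^k-1 .
$$

**Definition 3.1 (Level of a word).** Let $0\le j\le q-1$. A word $a$ is *$j$-bounded* if there is a linear subspace $U\subseteq\mathbb F_2^k$ of codimension at most $2^j-1$ such that
$$
a_l\le q-1-j\qquad\text{for all }l\in U\setminus\{0\}.
$$
The *level* $\operatorname{lev}(a)$ is the largest $j$ such that $a$ is $i$-bounded for every $i\le j$.

Every word is $0$-bounded, so the level is well defined. The subspaces belonging to different $i$ need not be related.

**Sorting.** For words $a,a'$ and $s\in\mathbb F_2^k$, define the word $a^s$ by
$$
a^s_l=\begin{cases}\min(a_l,a'_l)&\text{if } s\cdot l=0,\\ \max(a_l,a'_l)&\text{if } s\cdot l=1.\end{cases} \tag{2}
$$
Replacing a pair by its minimum and maximum is the usual uncrossing step from the theory of submodular functions (Lovász, 1983). Here the choice between the two follows a Hadamard codeword. For disjoint words, this operation raises the level.

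**Lemma 3.2.** Let $a,a'$ be disjoint, and put $j=\min(\operatorname{lev}(a),\operatorname{lev}(a'))$. Then:

1. $j\le q-2$;
2. $\operatorname{lev}(a^s)\ge j+1$ for every $s\in\mathbb F_2^k$;
3. $2^{-k}\sum_{s}x_{a^s}=\frac12(x_a+x_{a'})$.

We now let the bias decrease geometrically with the level, as the heights do in a placing triangulation.

**Theorem 3.3 (Coherent bias).** The bias $\alpha_a=2^{-\operatorname{lev}(a)}$ is coherent for the word frame.

The number $m$ of positions is large, but it depends only on $q$. It will stay fixed as the dimension of the torus grows.

## 4. Convex Polytopes and Periodic Triangulations

We split the coordinates of $\mathbb R^n$ into $m$ blocks and color the lattice points of each block with five colors. Every point of $\mathbb Z^n$ then carries a word. Theorem 3.3 gives a triangulation in which every edge keeps its color in some block. In that block the edge changes either few coordinates or nearly all of them, so an error-correcting code can replace part of the parity information.

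### 4.1. Labels and Colors

Set $q=5$, so that $k=31$ and $m=2^{31}-1$. For $n\ge3m$, put
$$
b=\lfloor n/m\rfloor,\qquad t=\lceil b/5\rceil .
$$
Then
$$
b\le5t\qquad\text{and}\qquad 2(b+1)<15t. \tag{3}
$$
Write $\mathbb R^n=\prod_{l\in L}\mathbb R^{n_l}$ with $n_l\in\{b,b+1\}$. The $l$-th block of a vector $v$ is denoted by $v_l$, and the coordinate sum of this block by $\sigma(v_l)$.

Let $\Gamma\subseteq\mathbb F_2^b$ be a linear subspace that is maximal with the property that all its nonzero vectors have Hamming weight greater than $2t$. By appending a zero where necessary, we regard $\Gamma$ as a subspace of each $\mathbb F_2^{n_l}$. Its diagonal copy is
$$
D=\{(\gamma,\dots,\gamma):\gamma\in\Gamma\}\subseteq\mathbb F_2^n .
$$

The *label* of a lattice point is its image under the homomorphism
$$
\begin{aligned}
\pi:\mathbb Z^n&\to(\mathbb F_2^n/D)\times(\mathbb Z/15t\mathbb Z)^L,\\
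v&\mapsto\big((v\bmod2)+D,\ (\sigma(v_l)\bmod 15t)_{l\in L}\big).
\end{aligned}
$$
Our period lattice is $\Lambda=\ker\pi$, a variant of Construction A (Conway and Sloane, 1999). Its index satisfies
$$
N=[\mathbb Z^n:\Lambda]\le\frac{2^n\,(15t)^m}{|\Gamma|}. \tag{4}
$$

The *color* of a point $y\in\mathbb Z^{n_l}$ is
$$
\chi(y)=\Big\lfloor\frac{\sigma(y)\bmod 5t}{t}\Big\rfloor\in\{0,1,2,3,4\},
$$
where the residue is taken in $\{0,\dots,5t-1\}$. The word of $v\in\mathbb Z^n$ is $\chi(v)=(\chi(v_l))_{l\in L}$. It depends only on the label of $v$. We call a block $l$ *active* for a pair $u,v$ if $\chi(u_l)=\chi(v_l)$.

### 4.2. Lifting the Bias

The products $P=\prod_{l\in L}\Delta_l$, with $\Delta_l$ a simplex of $K_{n_l}$, form a polyhedral subdivision of $\mathbb R^n$ with vertex set $\mathbb Z^n$. We call them *product cells*. We subdivide each of them with the heights
$$
h(v)=\alpha_{\chi(v)}, \tag{5}
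$$
where $\alpha$ is the bias from Theorem 3.3. A small periodic perturbation of these heights gives the following.

**Theorem 4.1 (Active blocks).** There is a $\Lambda$-invariant geometric triangulation $\mathcal T$ of $\mathbb R^n$ with vertex set $\mathbb Z^n$ that refines the product cells and in which every edge has an active block.

### 4.3. Local Reconstruction of Edges

The labels of two adjacent vertices determine the parity of their difference up to one unknown codeword, which is the same in every block. An active block identifies this codeword.

> **Algorithm 1: Reconstruction of an edge**
>
> **Input:** the labels $\pi(u)$ and $\pi(v)$.
>
> 1. For each $l$, find the integer $r_l\in[-(b+1),b+1]$ with $r_l\equiv\sigma(v_l)-\sigma(u_l)\pmod{15t}$.
> 2. Choose any representative $y\in\mathbb F_2^n$ of the class $((v-u)\bmod2)+D$.
> 3. Choose an active block $l^*$.
> 4. Find $\gamma\in\Gamma$ such that $y_{l^*}+\gamma$ has weight $|r_{l^*}|$.
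> 5. For each $l$, read $y_l+\gamma$ as a real vector with entries $0$ and $1$, and multiply it by $\operatorname{sign}(r_l)$.
>
> **Output:** the vector in $\mathbb Z^n$ with these blocks.

**Theorem 4.2 (Injectivity on stars).** Let $u$ and $v$ be equal or adjacent in $\mathcal T$. Then all steps of Algorithm 1 can be carried out, and its output is $v-u$. In particular, $\pi$ is injective on the set consisting of $u$ and its neighbors.

By Lemma 2.2, the quotient $\mathcal T/\Lambda$ is therefore a combinatorial triangulation of $\mathbb T^n$.

## 5. Size of the Triangulation

### 5.1. Counting the Vertices

Since $m$ is a constant, the factor $(15t)^m$ in (4) is polynomial in $n$. The distance required of $\Gamma$ is about $\frac25 b$, so the Gilbert–Varshamov argument shows that $|\Gamma|$ is exponential in $n$. This gives our main result.

**Theorem 5.1.** For every $n\ge10^{23}$, the torus $\mathbb T^n$ has a combinatorial triangulation with at most $2^{(1-10^{-11})n}$ vertices. In particular, the Kühnel–Lassmann triangulation is not vertex-minimal in any of these dimensions.

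### 5.2. Discussion

**Translation symmetry.** A primitive parallelohedron in $\mathbb R^n$ has exactly $2^{n+1}-2$ facets (Voronoi, 1908). So if the Delaunay subdivision of a lattice is a triangulation, every vertex has that many neighbors, and every simplicial quotient obeys the conjectured bound. Our construction avoids this obstruction by assigning different heights to different lattice points.

**The number of colors.** With $q$ colors of equal width, the same scheme needs a binary code of relative distance about $2/q$. By the Plotkin bound (MacWilliams and Sloane, 1977), an exponential gain requires $2/q<\frac12$. This is the reason for taking $q=5$.

**The constants.** The saving in the exponent is small because only one of the $2^{31}-1$ blocks is guaranteed to be active. We have not tried to optimize the constants, and the construction says nothing about small dimensions.

## 6. Conclusion

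We have shown that the $n$-torus can be triangulated with $c^n$ vertices for a constant $c<2$ and all large $n$. This disproves the conjectured minimality of the Kühnel–Lassmann triangulations. The proof treats simpliciality as an injectivity problem and solves it facet by facet: a coherent bias provides an active block for every edge, and that block determines the edge. We leave open the best value of $c$ and the smallest dimension in which the conjecture fails. A coherent bias for five letters on fewer positions would immediately improve both constants in Theorem 5.1.

## References

- Adiprasito, K., Avvakumov, S., and Karasev, R. A subexponential size triangulation of $\mathbb RP^n$. *Combinatorica* 42, 1–8, 2022.
- Arnoux, P. and Marin, A. The Kühnel triangulation of the complex projective plane from the view point of complex crystallography II. *Mem. Fac. Sci. Kyushu Univ. Ser. A* 45, 167–244, 1991.
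- Conway, J. H. and Sloane, N. J. A. *Sphere Packings, Lattices and Groups*. 3rd edition, Springer, 1999.
- De Loera, J. A., Rambau, J., and Santos, F. *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.
- Freudenthal, H. Simplizialzerlegungen von beschränkter Flachheit. *Ann. of Math.* 43, 580–582, 1942.
- Frick, F., Hosseini, K., Myzelev, E., Narnapatti, A., and Vasileuski, A. Superpolynomial lower bounds for vertex numbers of real projective space triangulations via a topological Figiel–Lindenstrauss–Milman theorem. arXiv:2609.10402, 2026.
- Haider, D., Ehler, M., and Balazs, P. Convex geometry of ReLU-layers, injectivity on the ball and local reconstruction. *International Conference on Machine Learning*, 2023.
- Joswig, M., Klimm, M., and Spitz, S. The polyhedral geometry of truthful auctions. *Integer Programming and Combinatorial Optimization*, 2023.
- Kuhn, H. W. Some combinatorial lemmas in topology. *IBM J. Res. Develop.* 4, 518–524, 1960.
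- Kühnel, W. and Lassmann, G. Combinatorial $d$-tori with a large symmetry group. *Discrete Comput. Geom.* 3, 169–176, 1988.
- Lee, S., Lim, G., and Nevo, E. The minimum size of the 3-dimensional torus. arXiv:2611.15358, 2026.
- Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer, 1983.
- Lutz, F. H. Triangulated manifolds with few vertices: Combinatorial manifolds. arXiv:math/0506372, 2005.
- MacWilliams, F. J. and Sloane, N. J. A. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- Voronoi, G. Nouvelles applications des paramètres continus à la théorie des formes quadratiques. Deuxième mémoire. *J. Reine Angew. Math.* 134, 198–287, 1908.

## Appendix A. Proofs

### A.1. Lemma 2.2

*Proof.* Let $K$ be the abstract simplicial complex on $\mathbb Z^n/\Lambda$ whose faces are the images of the vertex sets of simplices of $\mathcal T$. The projection extends to a surjective, $\Lambda$-invariant simplicial map $p:\mathbb R^n\to|K|$. By hypothesis, $p$ is injective on each simplex.

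Suppose that two simplices have the same image. After translating one of them by an element of $\Lambda$, they share a vertex $u$. All their other vertices are neighbors of $u$, so the hypothesis shows that the two simplices now coincide.

If $p(y)=p(y')$, then the simplices containing $y$ and $y'$ in their relative interiors have the same image. They therefore differ by some $\lambda\in\Lambda$, and injectivity on simplices gives $y'=y+\lambda$. Hence $p$ induces a continuous bijection $\mathbb R^n/\Lambda\to|K|$. This is a homeomorphism, since the domain is compact and the target is Hausdorff.

Finally, every face of $K$ containing $p(u)$ lifts to a simplex containing $u$. Together with the hypothesis, this shows that $p$ maps the star of $u$ isomorphically onto the star of $p(u)$. Vertex links in a geometric triangulation of $\mathbb R^n$ are PL spheres, so $K$ is combinatorial. ∎

### A.2. Lemma 3.2

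*Proof.* Fix $i$ with $0\le i\le j$. Both words are $i$-bounded. Let $U$ and $U'$ be the corresponding subspaces, and put $V=U\cap U'$. Then
$$
\operatorname{codim}V\le 2(2^i-1)\le 2^q-2<k,
$$
so $V\ne\{0\}$. For $l\in V\setminus\{0\}$, the letters $a_l$ and $a'_l$ are distinct and both at most $q-1-i$. Therefore
$$
0\le\min(a_l,a'_l)\le q-2-i\qquad\text{for all } l\in V\setminus\{0\}. \tag{6}
$$
Taking $i=j$ proves the first claim.

Now let $s\in\mathbb F_2^k$. The subspace $V_s=\{l\in V:s\cdot l=0\}$ has codimension at most
$$
2(2^i-1)+1=2^{i+1}-1 .
$$
By (2) and (6), we have $a^s_l\le q-1-(i+1)$ for all $l\in V_s\setminus\{0\}$. Thus $a^s$ is $(i+1)$-bounded. This holds for every $i\le j$, and $a^s$ is trivially $0$-bounded. Hence $\operatorname{lev}(a^s)\ge j+1$, which is the second claim.

For the third claim, fix $l\in L$. Since $l\neq0$, exactly half of all $s$ satisfy $s\cdot l=0$. So $a^s_l$ equals $a_l$ for half of the $s$ and equals $a'_l$ for the other half. The identity follows position by position. ∎

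### A.3. Theorem 3.3

*Proof.* Let $C_\alpha w=0$, so that $\langle w,x_c\rangle\le\alpha_c$ for every word $c$. Suppose that $a,a'\in I_w^\alpha$ are disjoint, and let $j$ be the smaller of their levels.

One of $\alpha_a,\alpha_{a'}$ equals $2^{-j}$, and the other is positive. Using Lemma 3.2, we obtain
$$
2^{-j-1}<\frac{\alpha_a+\alpha_{a'}}2
\le\Big\langle w,\frac{x_a+x_{a'}}2\Big\rangle
=2^{-k}\sum_s\langle w,x_{a^s}\rangle
\le2^{-k}\sum_s\alpha_{a^s}
\le2^{-j-1}.
$$
This is a contradiction. Hence any two active words agree in some position, and their correlation is positive. ∎

### A.4. Theorem 4.1

*Proof.* Let $P=\prod_l\Delta_l$ be a product cell, and let $h$ be given by (5). We first show that any two vertices $u,v$ of a cell of $\mathcal S(P,h)$ have an active block.

There is an affine function $g$ with $g\le h$ on the vertices of $P$ and with equality at $u$ and $v$. Write $g(z)=\sum_l g_l(z_l)$ with affine functions $g_l$. For a position $l$ and a color $c$, put
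$$
w_{l,c}=\max\{g_l(y): y\text{ a vertex of }\Delta_l,\ \chi(y)=c\}.
$$
If $\Delta_l$ has no vertex of color $c$, put $w_{l,c}=-M$ for a large number $M$.

Let $a$ be a word. If each letter $a_l$ occurs as a color on $\Delta_l$, choose a maximizing vertex in every block. This gives a vertex $z$ of $P$ with $\chi(z)=a$, and
$$
\langle w,x_a\rangle=g(z)\le h(z)=\alpha_a .
$$
Otherwise $\langle w,x_a\rangle\le0<\alpha_a$ for $M$ large enough. Hence $C_\alpha w=0$.

On the other hand,
$$
\langle w,x_{\chi(u)}\rangle\ge g(u)=\alpha_{\chi(u)},
$$
and likewise for $v$. So $\chi(u)$ and $\chi(v)$ belong to $I^\alpha_w$. By Theorem 3.3 they agree in some position, and this position is an active block.

It remains to refine these subdivisions to a periodic triangulation. The $\Lambda$-periodic functions on $\mathbb Z^n$ form an $N$-dimensional vector space $E$. It contains $h$, because $\chi(v)$ depends only on $\pi(v)$.

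Distinct vertices of a product cell $P$ have distinct labels. Indeed, by (1) they differ in some block by $\pm\mathbf 1_A$ with $1\le|A|\le b+1$. By (3), their coordinate sums in that block then differ modulo $15t$. Consequently, restriction maps $E$ onto the space of all height functions on $P$, and the exceptional subspaces in (S3) pull back to proper subspaces of $E$.

There are only finitely many product cells modulo $\Lambda$. By (S2) and (S3), we can therefore choose $h'\in E$ close to $h$ such that, for every product cell $P$, the subdivision $\mathcal S(P,h')$ is a triangulation refining $\mathcal S(P,h)$.

By (S1), these triangulations agree on common faces and form a triangulation $\mathcal T$ of $\mathbb R^n$ with vertex set $\mathbb Z^n$. It is locally finite, and it is $\Lambda$-invariant because $h'$ is periodic. Each of its edges joins two vertices of a cell of some $\mathcal S(P,h)$, and therefore has an active block. ∎

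### A.5. Theorem 4.2

*Proof.* The points $u$ and $v$ are vertices of a common product cell. By (1),
$$
v_l-u_l=\varepsilon_l\mathbf 1_{A_l}
$$
for signs $\varepsilon_l$ and possibly empty sets $A_l$.

The integer $\varepsilon_l|A_l|$ satisfies the conditions of Step 1. By (3), it is the only such integer. Hence $r_l=\varepsilon_l|A_l|$.

For the representative $y$ chosen in Step 2, there is a codeword $\gamma_0\in\Gamma$ with
$$
y_l+\gamma_0=\mathbf 1_{A_l}\quad\text{in }\mathbb F_2^{n_l}\qquad\text{for all } l\in L. \tag{7}
$$

An active block $l^*$ exists by Theorem 4.1, or trivially if $u=v$. It can be read off from the labels, so Step 3 can be carried out. Write $r=r_{l^*}$. Since the two colors in this block agree, $r$ is congruent modulo $5t$ to an integer of absolute value less than $t$. Hence
$$
|r|<t\qquad\text{or}\qquad|r|\ge4t+1 .
$$
In the second case, $n_{l^*}-|r|\le b-4t\le t$ by (3). In both cases, any two vectors of weight $|r|$ in $\mathbb F_2^{n_{l^*}}$ have Hamming distance at most
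$$
2\min(|r|,\ n_{l^*}-|r|)\le2t .
$$

By (7), the codeword $\gamma_0$ satisfies the condition of Step 4. If $\gamma$ satisfies it too, then $y_{l^*}+\gamma$ and $y_{l^*}+\gamma_0$ both have weight $|r|$. Their sum $\gamma+\gamma_0\in\Gamma$ therefore has weight at most $2t$, which forces $\gamma=\gamma_0$.

By (7), Step 5 now returns $\varepsilon_l\mathbf 1_{A_l}$ in every block, so the output is $v-u$. For fixed $u$, the label $\pi(v)$ thus determines $v$. ∎

### A.6. Theorem 5.1

*Proof.* By Theorems 4.1 and 4.2 and Lemma 2.2, the quotient $\mathcal T/\Lambda$ is a combinatorial triangulation of $\mathbb T^n$ with $N$ vertices. We estimate $N$ using (4).

Every $y\in\mathbb F_2^b$ lies within Hamming distance $2t$ of $\Gamma$. Otherwise all vectors in $y+\Gamma$ would have weight greater than $2t$, and the subspace $\Gamma\cup(y+\Gamma)$ would contradict maximality. Let $H$ denote the binary entropy function. For $2t\le b/2$, the standard estimate for binomial sums gives
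$$
|\Gamma|\ \ge\ \frac{2^b}{\sum_{i\le2t}\binom bi}\ \ge\ 2^{\,b\,(1-H(2t/b))}.
$$

Let $n\ge10^{23}$. Since $m<2.15\cdot10^9$, we have $b\ge4\cdot10^{13}$. It follows that
$$
\frac{2t}{b}\le\frac25+\frac2b<\frac25+10^{-13}.
$$
As $H(2/5)=0.97095\ldots$ and $H$ has slope less than $1$ on $[\frac25,\frac12]$, we get $H(2t/b)<0.971$. Moreover, $15t\le4b$. Thus (4) yields
$$
\log_2N\le n-0.029\,b+m\log_2(4b).
$$

The function $\log_2(4b)/b$ is decreasing in this range, so
$$
\frac{m\log_2(4b)}{b}\le\frac{2.15\cdot10^9\cdot48}{4\cdot10^{13}}<0.003 .
$$
Finally, $n<m(b+1)\le2.2\cdot10^9\,b$. Altogether,
$$
\log_2N\le n-0.026\,b\le n-\frac{0.026}{2.2\cdot10^9}\,n<(1-10^{-11})\,n .
$$
In particular, $N<2^n<2^{n+1}-1$. ∎
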